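\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Ass}[Th]{Assumption}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Alg}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\epr}{\mathrm{epr}}
\newcommand{\np}{\mathrm{np}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
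\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Minimax distribution learning in budget-limited multifidelity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multifidelity methods reduce the cost of uncertainty quantification by pairing an expensive model with cheaper ones. For learning the distribution of a scalar output under a budget $B$, Xu and Narayan proved that their algorithm AETC-d asymptotically minimizes an upper bound for the $1$-Wasserstein error, among policies that exploit one subset of the models. We determine the optimal value of the error itself. Under the same assumptions, the local minimax risk over all adaptive choices of model groups and all estimators is asymptotically $\Gamma/\sqrt B$. We give a variational formula for $\Gamma$ and an explore-then-commit algorithm that attains it. The proof rests on a rigidity theorem: the regression assumptions force the models to be sums of independent variables along a hidden tree. When these assumptions fail, the same algorithm still meets the nonparametric efficiency bound, given a moment of order larger than two and a nondegenerate covariance. Already with two low-fidelity models, the gain over AETC-d and over control variates estimators can be arbitrarily large.
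\end{abstract}

\section{Introduction}

Many questions in computational science concern the law of a scalar output of an expensive simulation with random inputs. Quantiles, failure probabilities and risk measures are all read off its cumulative distribution function (CDF). The empirical CDF converges at the Monte Carlo rate, and each sample costs one run of the simulation. Multifidelity methods \cite{PWG} lower the constant in this rate by also running cheaper models on the same inputs.

For the mean of the output, the best linear unbiased use of arbitrary groups of models was found by Schaden and Ullmann \cite{SU}. Explore-then-commit algorithms that learn the required covariances were developed in \cite{XKKN,DGJNX}. For the CDF, the multilevel methods of \cite{GNR,KN} rely on a given hierarchy of models.

Two algorithms estimate the CDF without a given hierarchy. The first is AETC-d, due to Xu and Narayan \cite{XN}. They assume that the high-fidelity output is, for each subset of the low-fidelity outputs, an affine function of that subset plus independent noise. Their main theorem states that AETC-d asymptotically finds the subset and the exploration rate that minimize an upper bound for the Wasserstein error. They note that optimality for the expected error does not follow \cite[Remark 5.3]{XN}. The second is cvMDL, due to Han, Kramer, Lee, Narayan and Xu \cite{HKLNX}. It replaces the regression assumption by control variates and also handles vector outputs. It is asymptotically optimal for a weighted $L^2$ loss among policies that exploit one subset with a prescribed control variate. Both theorems compare an algorithm with a small family of its relatives, and neither identifies the smallest error that a budget allows.

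\subsection{Contributions of this paper}

We identify this error, with its exact constant, and attain it.
\begin{itemize}
\item We show that the assumptions of \cite{XN} force a tree structure on the models (Theorem \ref{thm:tree}).
\item We compute the local minimax constant for the expected Wasserstein error under these assumptions, over all adaptive policies and estimators. We also compute it under any recursive system of regression assumptions, including none at all. One algorithm, which is not told which assumptions hold, meets every constant that applies to the law at hand (Theorem \ref{thm:main}).
\item The optimal constant is at most $\sqrt{2/\pi}$ times the guarantee in \cite{XN} (Theorem \ref{thm:chain}). It can be smaller by an arbitrarily large factor than the actual error of AETC-d, and than that of the oracle estimator tracked by cvMDL (Section \ref{sec:ex}).
\end{itemize}

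Several ingredients come from semiparametric statistics. For a fixed allocation and no regression assumptions, our pointwise variance bound is the one obtained by Berrett \cite{Be}. For a single regression with independent noise of finite Fisher information and missing responses, efficient estimators of smooth expectations were constructed by M\"uller \cite{Mu}. Reaching efficiency through a growing family of moment conditions is an idea of Chamberlain \cite{Ch} and Newey \cite{Ne}, and our treatment of estimated slopes follows the orthogonality principle described in \cite{DML}. Armstrong \cite{Ar} proved likelihood expansions and efficiency bounds for adaptive designs, using submodels in which one design is at least as informative as all others. Our loss involves a continuum of functionals that favor different designs, so we use a Bayes argument that allows a random limiting allocation. The use of the Darmois--Skitovich theorem on regression residuals is familiar from causal discovery \cite{Sh}. There a recursive model is assumed, whereas here it is derived.

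Section \ref{sec:setup} sets up the problem and Section \ref{sec:tree} proves the rigidity theorem. Section \ref{sec:const} defines and bounds the optimal constant. Section \ref{sec:alg} contains the algorithm and the main theorem, and Section \ref{sec:ex} works out an example. Two technical proofs are given in the appendices.

\section{Problem setup}\label{sec:setup}

\subsection{Notation}

Let $Y$ be the high-fidelity output and $X=(X_1,\dots,X_n)$ the low-fidelity outputs. Write $Z=(Z_0,\dots,Z_n)=(Y,X)$ and $[n]=\{1,\dots,n\}$. Evaluating $Z_i$ has a known cost $c_i>0$. A \emph{group} is a nonempty set $T\subseteq\{0\}\cup[n]$. It has outputs $Z_T=(Z_i)_{i\in T}$ and cost $c_T=\sum_{i\in T}c_i$. The full group is denoted by $\epr$.

A \emph{policy} $\cA$ proceeds in rounds. In each round it uses the past observations and an independent random seed either to stop or to choose a group $T$. In the second case it pays $c_T$ and observes $Z_T$ for a fresh independent copy of $Z$. It pays at most $B$ in total and returns a CDF $\wh F$. When $Z$ has law $P$, its risk is
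\[
R_B(\cA,P)=\E\,W_1(\wh F,F_Y)=\E\int_\R|\wh F(y)-F_Y(y)|\,dy .
\]
Fix $q>2$. For a class $\cM$ of laws, let $\cM_\delta(P)$ consist of the $Q\in\cM$ within $q$-Wasserstein distance $\delta$ of $P$. We say that $\cM$ has \emph{local minimax constant} $\Gamma$ at $P$ if the lower and upper limits as $B\to\infty$ of
\[
\inf_{\cA}\ \sup_{Q\in\cM_\delta(P)}\sqrt B\,R_B(\cA,Q)
\]
both tend to $\Gamma$ as $\delta\downarrow0$.

\subsection{Linear regression}

For $S\subseteq[n]$, let $L_S$ be the best affine predictor of $Y$ from $X_S$ in mean square, and let $\varepsilon_S=Y-L_S$. We will also regress low-fidelity outputs on each other.

\begin{Def}
A \emph{relation} is a triple $r=(v,S,A)$ with $v\in\{0\}\cup[n]$ and $S\subseteq A\subseteq[n]\setminus\{v\}$. Its slope and residual under $P$ are
\[
b_r(P)=\Cov(X_S)^{\dagger}\Cov(X_S,Z_v),\qquad \xi_r=Z_v-b_r(P)^\top X_S ,
\]
where $\dagger$ denotes the pseudoinverse. The relation \emph{holds} under $P$ if $\xi_r$ is independent of $X_A$.

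A \emph{structure} $\cG$ consists of an ordering of $\{0\}\cup[n]$ with $0$ last, a split into an initial segment $U$ and a final segment $V$, and a relation $(v,S_v,A_v)$ for each $v\in V$, where $A_v$ is the set of all predecessors of $v$. It \emph{holds} if all its relations hold. We then write $\xi_v$ for the residuals.
\end{Def}

If $\cG$ holds, then $Z_U$ and the variables $\xi_v$, $v\in V$, are mutually independent. A structure with $V=\emptyset$ holds under every law. We denote it by $\np$, for nonparametric.

\subsection{Assumptions}

\begin{Ass}\label{a1}
$\E|Z|^q<\infty$, and $\Cov(X)$ is invertible.
\end{Ass}
\begin{Ass}\label{a2}
For every nonempty $S\subseteq[n]$, the residual $\varepsilon_S$ is bounded and independent of $X_S$.
\end{Ass}
\begin{Ass}\label{a3}
$X$ is sub-exponential, and the CDFs of $a^\top X$, $|a|=1$, are uniformly Lipschitz.
\end{Ass}

Let $\cP$ be the class of laws satisfying Assumption \ref{a1}, and $\cP^\cG$ the subclass in which $\cG$ holds. Let $\cL$ be the class satisfying all three assumptions. This is the class defined by Assumptions 2.1--2.5 of \cite{XN}. The criterion used there for a nonempty set $S$, after optimizing the exploration rate, is
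\begin{equation}\label{eq:G}
G_S^*=\frac{\big[(c_\epr k_1(S))^{1/3}+k_2(S)^{1/3}\big]^{3/2}}{\sqrt B},
\end{equation}
where
\[
k_1(S)=\Big(2\sqrt{(|S|+1)\Var\varepsilon_S}+J_1(F_{\varepsilon_S})\Big)^2,\qquad k_2(S)=c_SJ_1(F_Y)^2,\qquad J_1(F)=\int_\R\sqrt{F(1-F)} .
\]
Theorem 5.2 of \cite{XN} says that if \eqref{eq:G} has a unique minimizer, then almost surely AETC-d selects it for all large $B$ and explores at asymptotically the corresponding rate.

\subsection{Algorithm overview}

Our algorithm has two phases.
\begin{description}
\item[(Exploration)] A vanishing fraction of the budget buys samples of all the models. They are used to test the relations, to fit control variates for $\one_{Y\le y}$, and to divide the remaining budget among the groups.
\item[(Exploitation)] The groups are sampled in the chosen proportions, and the fitted control variates are subtracted from the empirical CDF.
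\end{description}
The usual control variates compare the averages of one function over two groups. We add a second kind, whose mean is zero because a residual is independent of its regressors.

\subsection{Main results}

Each structure $\cG$ that holds under $P$ has a constant $\Gamma_\cG(P)$, defined in \eqref{eq:Gamma}.
\begin{description}
\item[Theorem \ref{thm:tree}:] Every $P\in\cL$ satisfies a structure $\cT$ given by a rooted tree.
\item[Theorem \ref{thm:chain}:] $\Gamma_\cT(P)$ obeys an explicit multilevel bound, and $\Gamma_\cT(P)\le\sqrt{2B/\pi}\,\min_SG_S^*$.
\item[Theorem \ref{thm:main}:] The local minimax constants of $\cL$ and $\cP^\cG$ are $\Gamma_\cT(P)$ and $\Gamma_\cG(P)$. Algorithm \ref{alg} has risk at most $(\Gamma_\cG(P)+o(1))/\sqrt B$ for every $P\in\cP$ and every $\cG$ that holds under $P$.
\end{description}

\section{Independent residuals and related results}\label{sec:tree}

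\subsection{Classical facts}

We use the following known results.
\begin{enumerate}
\item[(F1)] (Darmois--Skitovich \cite[Theorem 3.1.1]{KLR}.) Let $\zeta_1,\dots,\zeta_k$ be independent. If $\sum\alpha_i\zeta_i$ and $\sum\beta_i\zeta_i$ are independent, then each $\zeta_i$ with $\alpha_i\beta_i\ne0$ is Gaussian or constant.
\item[(F2)] (Mean central limit theorem \cite{Go}.) Let $\zeta_i$ be independent and centered, with total variance $s^2>0$. The law of $\sum\zeta_i$ is within $W_1$-distance $s^{-2}\sum\E|\zeta_i|^3$ of $N(0,s^2)$. Hence $\E|\sum\zeta_i|\le\sqrt{2/\pi}\,s+a$ if all $|\zeta_i|\le a$.
\item[(F3)] Let $F_N$ be the empirical CDF of $N$ samples from $F$, and $J_0(F)=\int F(1-F)$. Then $\E W_1(F_N,F)\ge J_0(F)/\sqrt{2N}$; see \cite{BL} and \cite[Lemma 3.2]{XN}. By Minkowski's inequality, $\E W_1(F_N,F)^2\le J_1(F)^2/N$. By Jensen's inequality, $J_0$ and $J_1$ do not decrease under convolution.
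\end{enumerate}

We say that $\xi$ has \emph{score} $\psi$ if it has an absolutely continuous density $p$ with $p'=-\psi p$ and $\E\psi(\xi)^2<\infty$. The next lemma is standard.

\begin{Lemma}\label{lem:score}
Let $\xi$ and $\psi(\xi)$ be square integrable. Then $\xi$ has score $\psi$ if and only if $\E g'(\xi)=\E[\psi(\xi)g(\xi)]$ for all $g(x)=e^{itx}$, $t\in\R$. In that case $\E\psi(\xi)=0$ and $\E\psi(\xi)^2\Var\xi\ge1$. If moreover $\xi'$ is square integrable and independent of $\xi$, then $\xi+\xi'$ has score $\E[\psi(\xi)\mid\xi+\xi']$.
\end{Lemma}

\begin{proof}
Let $\mu$ be the law of $\xi$. The identity is the Fourier transform of the distributional equation $\mu'=-\psi\mu$. If this equation holds, then $\mu'$ is a finite measure. So $\mu$ has a density $p$ of bounded variation, and $p'=-\psi p$ is integrable. The converse is immediate. The identity and its derivative at $t=0$ give $\E\psi(\xi)=0$ and $\E[\xi\psi(\xi)]=1$, and Cauchy--Schwarz gives the inequality. For the last claim, multiply the identity by $\E e^{it\xi'}$.
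\end{proof}

\subsection{A hidden hierarchy}

Assumption \ref{a2} does not mention a hierarchy, but it implies one. In a rooted tree we write $u\preceq v$ if $u$ equals $v$ or is a descendant of $v$.

\begin{Th}\label{thm:tree}
Suppose Assumptions \ref{a1} and \ref{a2} hold. Let $U=\{i\in[n]:\Cov(X_i,Y)=0\}$ and $V=(\{0\}\cup[n])\setminus U$. Center $Z$, and rescale each $X_i$ with $i\notin U$ so that $X_i=L_{\{i\}}$. Then there is a tree on $V$ with root $0$ such that
\begin{equation}\label{eq:tree}
Z_v=\sum_{u\preceq v}\xi_u\qquad(v\in V),
\end{equation}
where $X_U$ and the centered variables $\xi_v$, $v\in V$, are mutually independent.

Conversely, for any square integrable law of this form and any $S\subseteq[n]$, the residual is $\varepsilon_S=\sum_{u\in V\setminus S^\downarrow}\xi_u$, where $S^\downarrow=\{u\in V:u\preceq i\text{ for some }i\in S\cap V\}$. In particular it is independent of $X_S$.
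\end{Th}

\begin{proof}
Write $S+i=S\cup\{i\}$ and $\Delta_i(S)=L_{S+i}-L_S$.

\emph{Step 1: $\Delta_i(S)$ is independent of $X_S$, and is bounded if $S\neq\emptyset$.} We may assume $S\ne\emptyset$. Then $\Delta:=\Delta_i(S)=\varepsilon_S-\varepsilon_{S+i}$ is bounded. Since $\varepsilon_{S+i}$ is independent of $(\Delta,X_S)$, and $\varepsilon_S$ is independent of $X_S$,
\[
\E e^{\mathrm it\varepsilon_{S+i}}\;\E e^{\mathrm it\Delta+\mathrm is^\top X_S}=\E e^{\mathrm it\varepsilon_S+\mathrm is^\top X_S}=\E e^{\mathrm it\varepsilon_{S+i}}\;\E e^{\mathrm it\Delta}\;\E e^{\mathrm is^\top X_S}.
\]
The common factor is entire in $t$, so its zeros are isolated. We can cancel it and extend by continuity.

\emph{Step 2: a trichotomy.} Let $i,j\notin S$ be distinct, and let $\wt X_i,\wt X_j$ be the residuals of $X_i,X_j$ after projection onto the span of $X_S$. They are linearly independent by Assumption \ref{a1}. We claim that
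\begin{equation}\label{eq:tri}
\E[\wt X_i\wt X_j]=0,\qquad\text{or}\qquad L_{S+i+j}=L_{S+i},\qquad\text{or}\qquad L_{S+i+j}=L_{S+j}.
\end{equation}
Suppose that $\Delta=\Delta_j(S+i)$ and $\Delta'=\Delta_i(S+j)$ are both nonzero. They lie in the plane spanned by $\wt X_i,\wt X_j$. By Step 1, $\wt X_i$ and $\Delta$ are independent, so they form a basis of this plane. Write
\[
\wt X_j=\alpha_1\wt X_i+\alpha_2\Delta,\qquad \Delta'=\beta_1\wt X_i+\beta_2\Delta,\qquad \alpha_2\ne0 .
\]
These two forms are independent, again by Step 1. As $\Delta$ is bounded and nonconstant, (F1) gives $\beta_2=0$. Thus $\Delta'$ is a nonzero multiple of $\wt X_i$, and it is orthogonal to $\wt X_j$. This proves \eqref{eq:tri}.

We draw two consequences:
\begin{gather}
\Delta_i(S)=0\quad\Longrightarrow\quad\Delta_i(S')=0\ \text{ for all }S'\supseteq S,\label{eq:c1}\\
\E[\Delta_i(S)\Delta_j(S)]\ge0.\label{eq:c2}
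\end{gather}
For \eqref{eq:c1} it suffices to take $S'=S+j$. In the first case of \eqref{eq:tri}, $\Delta_i(S+j)=\Delta_i(S)=0$. In the second, $L_{S+i+j}=L_S$, and projecting gives $L_{S+j}=L_S$ too. The third case is the conclusion itself. In \eqref{eq:c2}, the two increments are orthogonal in the first case, and one is an orthogonal projection of the other in the remaining cases.

\emph{Step 3: the tree.} For distinct $i,j\in V\setminus\{0\}$, write $j\prec i$ if $L_{\{i,j\}}=X_i$. This relation is asymmetric because $X_i\ne X_j$. By \eqref{eq:tri} with $S=\emptyset$, incomparable models are uncorrelated.

If $j\prec i\prec k$, then \eqref{eq:c1} gives $L_{\{i,j,k\}}=L_{\{i,k\}}=X_k$. Projecting gives $L_{\{j,k\}}=X_k$, so $\prec$ is transitive. If $j\prec i$ and $j\prec k$ with $i\neq k$, then $X_i=X_j+\Delta_i(\{j\})$ and $X_k=X_j+\Delta_k(\{j\})$. By \eqref{eq:c2}, $\E[X_iX_k]\ge\E X_j^2>0$, so $i$ and $k$ are comparable. Hence the elements above any $j$ form a chain. Adding $0$ as the largest element produces a rooted tree.

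\emph{Step 4: the decomposition.} By \eqref{eq:c1}, $L_S$ is unchanged when we delete from $S$ the elements of $U$ and the nonmaximal elements of $S\cap V$. The remaining models are pairwise uncorrelated, so
\begin{equation}\label{eq:LS}
L_S=\sum_{j\text{ maximal in }S\cap V}X_j .
\end{equation}
Let $\xi_v$ be $Z_v$ minus the sum of $Z_u$ over the children $u$ of $v$. Then \eqref{eq:tree} holds. Order the indices with $U$ first and with descendants before ancestors, and let $A_v$ be the set of predecessors of $v$. By \eqref{eq:LS}, $\xi_v=\Delta_v(A_v)$ for $v\ne0$, and $\xi_0=\varepsilon_{[n]}$. So each $\xi_v$ is independent of $X_{A_v}$, which gives mutual independence.

For the converse, subtrees of incomparable vertices are disjoint. Hence $\sum_{u\in S^\downarrow}\xi_u$ equals the right side of \eqref{eq:LS} and is linear in $X_S$. The other summands of $Y$ are independent of $X_S$.
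\end{proof}

The ordering in Step 4, with $S_v$ the set of children of $v$, is a structure that holds under $P$. We call it the \emph{tree structure} of $P$ and denote it by $\cT$.

\section{CDF estimation under linear regression}\label{sec:const}

\subsection{The optimal constant}

Let $P\in\cP^\cG$. Let $\psi_v$ be the score of $\xi_v$ if it has one, and put $\psi_v=0$ otherwise. Let $H_\cG$ be the space of random variables
\begin{equation}\label{eq:H}
h=h_U(Z_U)+\sum_{v\in V}\Big[h_v(\xi_v)+a_v^\top(X_{S_v}-\E X_{S_v})\,\psi_v(\xi_v)\Big],
\end{equation}
where $h_U(Z_U)$ and $h_v(\xi_v)$ are centered and square integrable, and $a_v\in\R^{S_v}$. These are the directions in which $P$ can be perturbed without breaking $\cG$. In particular $H_\np$ contains all centered square integrable functions of $Z$.

An \emph{allocation} is an element of $\cW=\{w:w_T>0\text{ for all }T,\ \sum_Tc_Tw_T=1\}$. It prescribes $Bw_T$ samples of the group $T$. Define
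\begin{equation}\label{eq:E}
I_w(h)=\sum_Tw_T\,\E\big[\E[h\mid Z_T]^2\big],\qquad
\cE_\cG(y;w)=\sup_{h\in H_\cG}\big\{2\E[h\one_{Y\le y}]-I_w(h)\big\},
\end{equation}
and
\begin{equation}\label{eq:Gamma}
\Gamma_\cG(P)=\sqrt{\frac2\pi}\ \inf_{w\in\cW}\int_\R\sqrt{\cE_\cG(y;w)}\,dy .
\end{equation}
The constant is finite, because $\cE_\cG\le F_Y(1-F_Y)/w_\epr$ and $q>2$. No policy can improve on it.

\begin{Lemma}\label{lem:lower}
Let $P\in\cM$, where either $\cM=\cP^\cG$, or $\cM=\cL$ and $\cG$ is the tree structure of $P$. For every $\delta>0$,
\[
\liminf_{B\to\infty}\ \inf_{\cA}\sup_{Q\in\cM_\delta(P)}\sqrt B\,R_B(\cA,Q)\ge\Gamma_\cG(P).
\]
\end{Lemma}

The proof is in Appendix \ref{app:lower}.

\subsection{Control variates}

A \emph{test function} is $x\mapsto\cos(s^\top x)$ or $x\mapsto\sin(s^\top x)$ with $s$ rational. It has \emph{height} at most $\ell$ if the entries of $s$ are ratios of integers bounded by $\ell$ in absolute value. Given a law $Q$, a control variate with index $j$ consists of a function $\varphi^Q_{j,T}$ of $z_T$ for each group $T$, and a vector $M_j^Q$ with one block in $\R^S$ for each relation $(v,S,A)$. There are two types. Components that are not listed are zero.
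\begin{itemize}
\item \emph{Type I.} Here $j=(T,f)$, with $T\ne\epr$ and $f$ a test function. We set $\varphi^Q_{j,\epr}=f(z_T)$ and $\varphi^Q_{j,T}=-f(z_T)$.
\item \emph{Type II.} Here $j=(r,f,g)$, with $r=(v,S,A)$ a relation and $f,g$ test functions. We set
\[
\varphi^Q_{j,\epr}=\big(f(x_A)-\E_Qf(X_A)\big)\big(g(z_v-b_r(Q)^\top x_S)-\E_Qg(\xi_r)\big).
\]
Block $r$ of $M^Q_j$ is $\Cov_Q(X_S,f(X_A))\,\E_Qg'(\xi_r)$.
\end{itemize}
If $r$ holds, a type II function has mean zero, and $M_j^Q$ measures how an error in the slope shifts this mean. For finitely supported coefficients $\lambda$, put $M^Q\lambda=\sum_j\lambda_jM^Q_j$ and
\[
u^Q_T(z;y,\lambda)=\one_{T=\epr}\one_{z_0\le y}-\sum_j\lambda_j\varphi^Q_{j,T}(z),\qquad
\cV^Q(y,\lambda;w)=\sum_T\frac{\Var_Qu_T^Q(Z;y,\lambda)}{w_T}.
\]
The next lemma shows that combinations that are insensitive to the slopes already reach the bound \eqref{eq:E}. There is no need to estimate a score, or to know whether one exists.

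\begin{Lemma}\label{lem:dual}
Let $P\in\cP^\cG$, $w\in\cW$ and $y\in\R$. Then $\inf_\lambda\cV^P(y,\lambda;w)\le\cE_\cG(y;w)$. The infimum is over finitely supported $\lambda$ that involve only type I indices and relations of $\cG$, and that satisfy $M^P\lambda=0$.
\end{Lemma}

\begin{proof}
Consider the Hilbert space of families $k=(k_T(Z_T))_T$ of centered variables, with $\|k\|^2=\sum_T\E k_T^2/w_T$. Let $e$ have the single nonzero component $e_\epr=\one_{Y\le y}-F_Y(y)$. The infimum is the squared distance from $e$ to the subspace formed by the centered families $\sum_j\lambda_j\varphi^P_j$ with $\lambda$ admissible. So it equals $2\langle e,k\rangle-\|k\|^2$, where $k$ is the projection of $e$ onto the orthogonal complement.

Put $h=k_\epr/w_\epr$. Orthogonality to type I functions and uniqueness of Fourier transforms give $k_T=w_T\E[h\mid Z_T]$. The infimum is therefore $2\E[h\one_{Y\le y}]-I_w(h)$, and it remains to show that $h\in H_\cG$.

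Fix a relation $r=(v,S,A)$ of $\cG$ and consider coefficients supported on its indices. The linear functional $\lambda\mapsto\sum_j\lambda_j\E[h\varphi^P_{j,\epr}]$ vanishes on the kernel of $\lambda\mapsto M^P\lambda\in\R^S$. Hence it equals $a^\top M^P\lambda$ for some $a\in\R^S$. Put
\[
\Xi=a^\top(X_S-\E X_S),\qquad \rho=\E[h\mid X_A,\xi_v]-\E[h\mid X_A]-\E[h\mid\xi_v].
\]
By independence, $\rho$ has conditional mean zero given $X_A$ and also given $\xi_v$. Thus $\E[h\varphi^P_{j,\epr}]=\E[\rho f(X_A)g(\xi_v)]$, and we obtain
\begin{equation}\label{eq:rho}
\E[\rho f(X_A)g(\xi_v)]=\E[\Xi f(X_A)]\;\E g'(\xi_v).
\end{equation}
By continuity and linearity, \eqref{eq:rho} extends to all $f(x)=e^{is^\top x}$ and $g(x)=e^{itx}$.

If $a=0$, then $\rho=0$. Otherwise $\Xi\ne0$, so some test function $f_0$ has $\E[\Xi f_0(X_A)]\ne0$. By \eqref{eq:rho} and Lemma \ref{lem:score}, $\xi_v$ then has the score $\E[\rho f_0(X_A)\mid\xi_v]/\E[\Xi f_0(X_A)]$. The right side of \eqref{eq:rho} becomes $\E[\Xi\psi_v(\xi_v)f(X_A)g(\xi_v)]$. In both cases $\rho=\Xi\psi_v(\xi_v)$, that is,
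\[
\E[h\mid X_A,Z_v]-\E[h\mid X_A]=\E[h\mid\xi_v]+\Xi\,\psi_v(\xi_v).
\]
The left sides sum over $v\in V$ to $h-\E[h\mid Z_U]$. So $h$ has the form \eqref{eq:H}.
\end{proof}

\subsection{Upper bounds}

The constant of the tree structure obeys a multilevel version of \eqref{eq:G}.

\begin{Th}\label{thm:chain}
Let $P\in\cL$, let $\emptyset=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_k\subseteq[n]$, and put $T_{k+1}=T_k\cup\{0\}$ and $L_{T_{k+1}}=Y$. Define
\[
D_j=L_{T_j}-L_{T_{j-1}},\qquad K_j=J_1(F_{D_j})+\sqrt{|T_{j-1}|\Var D_j}.
\]
Then
\begin{equation}\label{eq:chain}
\Gamma_\cT(P)\le\sqrt{\frac2\pi}\,\bigg[\sum_{j=1}^{k+1}\big(c_{T_j}K_j^2\big)^{1/3}\bigg]^{3/2}.
\end{equation}
In particular, $\Gamma_\cT(P)\le\sqrt{2B/\pi}\;G_S^*$ for every nonempty $S\subseteq[n]$.
\end{Th}

\begin{proof}
Centering and rescaling do not change $H_\cT$, so we may assume \eqref{eq:tree}. Let $\|\cdot\|$ be the $L^2(P)$ norm. For $h\in H_\cT$ put
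\[
h^{(j)}=\E[h\mid X_{T_{j-1}},D_j]-\E[h\mid X_{T_{j-1}}].
\]
Then $\|h^{(j)}\|^2\le\|\E[h\mid Z_{T_j}]\|^2\le I_w(h)/w_{T_j}$. The variables $\mu_j=\Prob(Y\le y\mid Z_{T_j})$ form a martingale, and $\mu_j$ is a function of $L_{T_j}=L_{T_{j-1}}+D_j$. Therefore
\begin{equation}\label{eq:tele}
\E[h\one_{Y\le y}]=\sum_j\E[h(\mu_j-\mu_{j-1})]=\sum_j\E[h^{(j)}\mu_j]=\sum_j\E[h^{(j)}\one_{Y\le y}].
\end{equation}

Fix $j$, and write $S=T_{j-1}$ and $D=D_j$. Then $D$ is the sum of the $\xi_v$ over $V'=T_j^\downarrow\setminus S^\downarrow$, where $T_{k+1}^\downarrow=V$. So $D$ is independent of $(X_S,Y-D)$. We condition the terms of \eqref{eq:H} on $(X_S,D)$.
\begin{itemize}
\item A term with $v\notin T_j^\downarrow$ gives zero, by integrating over $\xi_v$ first.
\item The term $h_U$ and the terms with $v\in S^\downarrow$ give functions of $X_S$.
\item Let $v\in V'$ and let $u$ be a child of $v$. Then $Z_u$ is the sum of the $X_i$ with $i\preceq u$ maximal in $S\cap V$, plus a sum of residuals indexed by $V'$. So the term of $v$ is $\psi_v(\xi_v)$ times a linear function of $X_S$, plus a function of $(\xi_{u})_{u\in V'}$.
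\end{itemize}
By Lemma \ref{lem:score}, it follows that
\[
h^{(j)}=\kappa(D)+(a^\top X_S)\psi(D).
\]
Here $\kappa(D)$ is centered, $\psi$ is the score of $D$, and the second summand is absent if $D$ has no score. The summands are orthogonal, so each has norm at most $\|h^{(j)}\|$.

For the first summand, $|\E[\kappa(D)\one_{Y\le y}]|\le\|h^{(j)}\|\,s_1(y)$, where $s_1(y)$ is the standard deviation of $\int\one_{D\le y-x}\,dF_{Y-D}(x)$. Minkowski's inequality gives $\int s_1\le J_1(F_D)$.

For the second, let $p$ be the density of $D$ and $\Sigma=\Cov(X_S)$. Integrating over $D$ gives
\[
\big|\E[(a^\top X_S)\psi(D)\one_{Y\le y}]\big|=\big|\E[(a^\top X_S)\,p(y-Y+D)]\big|\le|\Sigma^{1/2}a|\,s_2(y),
\]
where $s_2(y)=\E[|\Sigma^{-1/2}X_S|\,p(y-Y+D)]$. We have $\int s_2\le\sqrt{|S|}$, and Lemma \ref{lem:score} gives $|\Sigma^{1/2}a|\le\sqrt{\Var D}\,\|h^{(j)}\|$.

Inserting these bounds into \eqref{eq:tele} and \eqref{eq:E} yields $\int\sqrt{\cE_\cT(y;w)}\,dy\le\sum_jK_j/\sqrt{w_{T_j}}$. Let $w$ approach the vector supported on the chain with $w_{T_j}\propto(K_j/c_{T_j})^{2/3}$. This proves \eqref{eq:chain}. Finally, take $k=1$ and $T_1=S$. Then $K_1\le J_1(F_Y)$ by (F3), $K_2^2\le k_1(S)$, and $c_{T_2}\le c_\epr$.
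\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{An adaptive algorithm}

The algorithm solves an empirical version of the problem in Lemma \ref{lem:dual}. We take $B$ large enough that all sample sizes below are positive and the constraint set in Step 3 is nonempty.

\begin{Alg}\label{alg}
\textbf{Input:} the samplers, the costs, the budget $B$, and a list $\cR$ of candidate relations (by default, all relations). \textbf{Output:} a CDF $\wh F$.
\begin{enumerate}
\item Set $\ell=\log B$ and draw $m=\lfloor B/(c_\epr\ell)\rfloor$ samples of $Z$. Let $F_m$ be the empirical CDF of $Y$. Let $\wh\E,\wh b_r,\wh\varphi,\wh M,\wh u,\wh\cV$ denote the quantities defined above for the empirical law of these samples.
\item Use only test functions of height at most $\ell$. Accept $r\in\cR$ if $|\wh\E\wh\varphi_{j,\epr}|\le1/\ell$ for all $j=(r,f,g)$. Let $\cJ$ consist of the type I indices and the type II indices of accepted relations.
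\item Define
\begin{equation}\label{eq:crit}
\wh\cE(y;w)=\min_{\lambda\in\R^\cJ}\Big\{\wh\cV(y,\lambda;w)+\ell^{-1}|\lambda|^2+\ell^2|\wh M\lambda|^2\Big\}.
\end{equation}
Let $\wh w$ be a measurably chosen minimizer of $\int\wh\cE(y;w)^{1/2}dy$ over $\{w\in\cW:\min_Tw_T\ge1/\ell\}$. Let $\wh\lambda(y)$ be the minimizer in \eqref{eq:crit} at $w=\wh w$.
\item For each group $T$, draw $N_T=\lfloor(1-1/\ell)B\wh w_T\rfloor$ fresh samples $Z^{T,k}$ of $Z_T$. Set
\[
\wt F(y)=\sum_T\frac1{N_T}\sum_{k=1}^{N_T}\wh u_T\big(Z^{T,k};y,\wh\lambda(y)\big).
\]
\item If $\|\wt F-F_m\|_{L^1}>\ell^2/\sqrt B$, return $F_m$. Otherwise clip $\wt F$ to $[0,1]$ and return its increasing rearrangement.
\end{enumerate}
\end{Alg}

The total cost is at most $B$. As functions of $y$, both $\wh\cE$ and $\wh\lambda$ are step functions that vanish outside the range of the exploration values of $Y$. So the integral in Step 3 is a finite sum. Likewise $\wt F$ is a step function, equal to $0$ to the left and to $1$ to the right of a bounded interval, on which the rearrangement is taken. Clipping does not increase the $L^1$ distance to any CDF, and neither does increasing rearrangement \cite[Proposition 1]{CFG}. We denote the resulting policy by $\wh\cA_\cR$, or by $\wh\cA$ for the default list.

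\begin{Lemma}\label{lem:upper}
Let $P\in\cP^\cG$, and let $\cR$ contain the relations of $\cG$. Let $Q_B\to P$ in $W_q$ along a sequence of budgets $B\to\infty$. Suppose that every relation in $\cR$ that holds under $P$ also holds under each $Q_B$. Then
\[
\limsup_{B\to\infty}\sqrt B\,R_B(\wh\cA_\cR,Q_B)\le\Gamma_\cG(P).
\]
\end{Lemma}

The proof is in Appendix \ref{app:upper}.

\subsection{Asymptotic performance: optimality and consistency}

\begin{Th}\label{thm:main}
\begin{enumerate}
\item[(i)] For every $P\in\cP$ and every structure $\cG$ that holds under $P$,
\[
\limsup_{B\to\infty}\sqrt B\,R_B(\wh\cA,P)\le\Gamma_\cG(P).
\]
This applies to $\cG=\np$ for all $P\in\cP$, and to $\cG=\cT$ for all $P\in\cL$.
\item[(ii)] The local minimax constant of $\cP^\cG$ at any $P\in\cP^\cG$ is $\Gamma_\cG(P)$.
\item[(iii)] The local minimax constant of $\cL$ at any $P\in\cL$ is $\Gamma_\cT(P)$. If every $X_i$ is correlated with $Y$ under $P$, then moreover
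\begin{equation}\label{eq:unif}
\lim_{\delta\downarrow0}\ \limsup_{B\to\infty}\ \sup_{Q\in\cL_\delta(P)}\sqrt B\,R_B(\wh\cA,Q)=\Gamma_\cT(P).
\end{equation}
\end{enumerate}
\end{Th}

\begin{proof}
All lower bounds follow from Lemma \ref{lem:lower}. Part (i) is Lemma \ref{lem:upper} with $Q_B=P$. For (ii), let $\cR$ be the list of relations of $\cG$. Lemma \ref{lem:upper} then applies to every sequence $Q_B\to P$ in $\cP^\cG$, which gives the upper bound on shrinking neighborhoods.

To prove \eqref{eq:unif} in the same way, we show that every $Q\in\cL$ close to $P$ satisfies all relations that hold under $P$. Whether a relation holds is unaffected by centering and rescaling, so we normalize both laws as in Theorem \ref{thm:tree}. Near $P$ we have $U=\emptyset$, and the normalized covariances depend continuously on the law. They satisfy $\E[X_iX_j]=0$ for incomparable $i,j$, and $0<\E[X_iX_j]=\E X_j^2<\E X_i^2$ for $j\prec i$. Hence $Q$ has the same tree as $P$ when it is close enough.

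Let $r=(v,S,A)$ hold under $P$. Use \eqref{eq:tree} to write $Z_v-b_r(P)^\top X_S=\sum_u\alpha_u\xi_u$. For $i\in A$, this form is independent of $X_i=\sum_{u\preceq i}\xi_u$ under $P$. The $\xi_u$ with $u\ne0$ are nonconstant because $\Cov(X)$ is invertible. Assumption \ref{a2} for a single leaf shows that all of them but at most one are bounded. By (F1), $\alpha_u=0$ for all $u\preceq i$ with at most one exception. The identity $\sum_{u\preceq i}\alpha_u\Var\xi_u=0$ removes the exception. So $Z_v-b_r(P)^\top X_S$ and $X_A$ involve disjoint sets of residuals. They are therefore independent under $Q$ as well. It follows that $b_r(Q)=b_r(P)$ and that $r$ holds under $Q$. This proves \eqref{eq:unif}.

It remains to bound the local minimax constant when $U\ne\emptyset$. Let $V$ be as in Theorem \ref{thm:tree} for $P$, and let $P_V$ be the law of $Z_V$. The three assumptions pass to subfamilies of the low-fidelity models. So by \eqref{eq:unif}, running the algorithm on $Z_V$ alone gives the upper bound $\Gamma_\cT(P_V)$. If $h$ is a function of $Z_V$, then $\E[h\mid Z_T]=\E[h\mid Z_{T\cap V}]$ under $P$. Replacing each $T$ by $T\cap V$ thus preserves $I_w(h)$ and does not increase the cost. Hence $\Gamma_\cT(P_V)\le\Gamma_\cT(P)$.
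\end{proof}

The almost sure consistency in \cite[Corollary 5.5]{XN} holds for our algorithm under a first moment alone.

\begin{Cor}\label{cor}
If $\E|Y|<\infty$, then $W_1(\wh F,F_Y)\le W_1(F_m,F_Y)+(\log B)^2/\sqrt B$. In particular, $W_1(\wh F,F_Y)\to0$ almost surely if the exploration samples are initial segments of one i.i.d.\ sequence.
\end{Cor}

\begin{proof}
The inequality follows from Step 5 of Algorithm \ref{alg}. Empirical measures of an integrable variable converge almost surely in $W_1$.
\end{proof}

\begin{Rem}
The bound in Theorem \ref{thm:main}(i) is pointwise in $P$. By part (ii), no policy can do better than $\Gamma_\np(P)$ uniformly over an unrestricted neighborhood of $P$. Corollary \ref{cor} and (F3) show that accepting a false relation costs at most a factor of order $(\log B)^2$ over the Monte Carlo rate.
\end{Rem}

\section{An example}\label{sec:ex}

Let $\zeta_0,\zeta_1,\zeta_2$ be independent and uniform on $[-1,1]$, and let $0<t\le1/4$. Take
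\[
X_2=\zeta_2,\qquad X_1=X_2+t\zeta_1,\qquad Y=X_1+t^2\zeta_0,\qquad(c_0,c_1,c_2)=(1,t^2,t^4).
\]
This law belongs to $\cL$.

\paragraph{Algorithm \ref{alg}.} Apply Theorem \ref{thm:chain} with $T_1=\{2\}$ and $T_2=\{1,2\}$. Since $J_1(F_{\zeta_0})=\pi/4$ and $\Var\zeta_0=1/3$, we have $c_{T_j}K_j^2\le6t^4$ for $j=1,2,3$. Hence
\[
\limsup_{B\to\infty}\sqrt B\,R_B(\wh\cA,P)\le\Gamma_\cT(P)\le11\,t^2 .
\]

\paragraph{AETC-d.} As $t\to0$, we have $\sqrt B\,G^*_{\{1\}}=(\pi/4+o(1))t$. Also $G^*_{\{1,2\}}>G^*_{\{1\}}$ and $\sqrt B\,G^*_{\{2\}}\ge2\sqrt{2/3}\,t$. So for small $t$, AETC-d eventually selects $\{1\}$ almost surely \cite[Theorem 5.2]{XN}. Given the exploration data, its output $\wh F$ is then the empirical CDF of at most $B/t^2$ independent draws from an emulator law $F'$. Moreover $W_1(F',F_Y)\to0$ almost surely \cite[proof of Corollary 5.5]{XN}.

Conditionally on the exploration data, Jensen's inequality gives $W_1(F',F_Y)\le\E W_1(\wh F,F_Y)$, and so $\E W_1(\wh F,F')\le2\E W_1(\wh F,F_Y)$. The functional $J_0$ is $1$-Lipschitz in $W_1$, and $J_0(F_Y)\ge J_0(F_{\zeta_2})=1/3$. By (F3) and Fatou's lemma,
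\[
\liminf_{B\to\infty}\sqrt B\,R_B(\text{AETC-d},P)\ge\frac{t}{6\sqrt2}\ge\frac t9 .
\]

\paragraph{Control variates.} Let $h=\one_{Y\le y}-\Prob(Y\le y\mid X)$. Then $\E[h\mid Z_T]=0$ unless $0\in T$, and $\sum_{T\ni0}w_T\le1$ for every affordable $w\geq0$. So $I_w(h)\le\E h^2=\E[h\one_{Y\le y}]$. The density of $X_1$ equals $1/2$ on $[-1+t,1-t]$, which gives $\E h^2=t^2/6$ for $|y|\le1/2$. Therefore
\[
\Gamma_\np(P)\ge t/\sqrt{3\pi}\ge t/4 .
\]
Now consider an estimator that adds the averages of fixed square integrable functions $u_T(Z_T;y)$ over $Bw_T$ samples, where $\sum_Tu_T=\one_{Y\le y}$. The oracle estimator \cite[Eq.~(3.4)]{HKLNX} behind cvMDL has this form, for every choice of control variate. By Cauchy--Schwarz,
\[
\big(\E[h\one_{Y\le y}]\big)^2\le I_w(h)\sum_T\Var(u_T)/w_T .
\]
So its variance is at least $t^2/(6B)$ for $|y|\le1/2$. By the central limit theorem and Fatou's lemma, its expected $L^1$ error is at least $(t/4-o(1))/\sqrt B$.

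\medskip
To match the accuracy of Algorithm \ref{alg} at large budgets, both alternatives thus need a budget that is larger by a factor of order at least $t^{-2}$.

\section{Conclusions}

The regression assumptions of \cite{XN} describe additive models on a tree. This description yields the exact local minimax constant for Wasserstein distribution learning under a budget, and a policy with one exploration phase attains it. The same policy meets the nonparametric bound when the assumptions fail.

Our results are asymptotic in $B$. The number of control variates grows exponentially with $n$, and the logarithmic tuning parameters were chosen for the proofs, so we make no claim about small budgets. We have also not treated policies that inspect one output before deciding which other models to run on the same input.

\appendix

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

\emph{Step 1: a submodel.} Choose a sequence in $H_\cG$ with dense span, each element of which is one of the following: a bounded centered function of $Z_U$; a bounded centered function of one $\xi_v$; or $(X_i-\E X_i)\psi_v(\xi_v)$, where $i\in S_v$ and $\xi_v$ has a score. Let $\mathbf h=(h_1,\dots,h_k)$ be the first $k$ elements.

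For small $\theta\in\R^k$, define $P_\theta$ as follows. Keep $Z_U$ and the $\xi_v$ independent. Multiply the law of each by $1+\sum\theta_lh_l$, where the sum runs over the elements of the first two kinds attached to it. Then generate the $Z_v$ recursively from their regressions, adding $\theta_l(X_i-\E_PX_i)$ to $Z_v$ for each element $h_l$ of the third kind. Clearly $P_\theta\in\cP^\cG$, and $P_\theta\to P$ in $W_q$ as $\theta\to0$.

If $P\in\cL$ and $\cG=\cT$, then $P_\theta\in\cL$. Indeed, the slopes stay nonzero, so $P_\theta$ has the form \eqref{eq:tree} after centering and rescaling. By Theorem \ref{thm:tree}, each $\varepsilon_S$ is independent of $X_S$ and involves the same residuals as under $P$. For $S\neq\emptyset$ these residuals are bounded, since they are independent and have a bounded sum under $P$. Finally, $X$ is an invertible affine image of a vector whose law has a bounded density with respect to the law of $X$ under $P$. This preserves Assumption \ref{a3}.

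The family $P_\theta$ is differentiable in quadratic mean at $0$ with score $\mathbf h$. This is immediate for a factor that is only reweighted. If a density $p$ has score $\psi$, then $\sqrt p$ has the $L^2$ derivative $-\psi\sqrt p/2$. So for a bounded vector function $\kappa$ and small $\vartheta$, the quantity
\[
\Big\|\sqrt{(1+\vartheta^\top\kappa)p}\,(\cdot-s)-\sqrt p-\tfrac12(\vartheta^\top\kappa+s\psi)\sqrt p\Big\|_{L^2(\R)}
\]
is $o(|s|+|\vartheta|)$ at the origin and $O(|s|+|\vartheta|)$ for all $s$. Substitute the random shift for $s$, apply dominated convergence, and multiply the conditional densities one index at a time. This gives the claim.

It follows that the CDF $F_\theta$ of $Y$ satisfies
\begin{equation}\label{eq:Fder}
F_\theta(y)=F_Y(y)+\theta^\top g(y)+o(|\theta|),\qquad g(y)=\E[\mathbf h\one_{Y\le y}].
\end{equation}
Differentiability in quadratic mean passes to the law of any statistic, with the score replaced by its conditional expectation \cite{LY,Po}. So the law $P_{\theta,T}$ of $Z_T$ has score $\mathbf h_T=\E[\mathbf h\mid Z_T]$. Put $\mathbf I_w=\sum_Tw_T\E[\mathbf h_T\mathbf h_T^\top]$ for $w$ in the compact set $\overline\cW=\{w\ge0:\sum_Tc_Tw_T\le1\}$.

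\emph{Step 2: the likelihood of an adaptive record.} Take any sequence of budgets and policies along which the scaled maximal risk converges in $[0,\infty]$, and call the limit $\Theta$. We must show that $\Theta\ge\Gamma_\cG(P)$.

For each $T$, prepare an independent list $Z^{T,1},\dots,Z^{T,\lfloor B/c_T\rfloor}$ of i.i.d.\ copies of $Z_T$, and answer each query from the next unread entry. This does not change the law of the record. Let $N_T$ be the number of entries read. Fix $\eta\in\R^k$ and put $\theta=\eta/\sqrt B$. The choices of the policy cancel in the likelihood ratio, so the absolutely continuous part of the law of the record has density
\[
\Lambda_B(\eta)=\prod_T\prod_{l\le N_T}\Big(1+\frac{\omega_{T,l}}2\Big)^2,\qquad \omega_{T,l}=2\bigg(\sqrt{\frac{dP_{\theta,T}}{dP_{0,T}}(Z^{T,l})}-1\bigg).
\]
Let $a_T=\E(\eta^\top\mathbf h_T)^2$. As in the proof of \cite[Theorem 7.2]{vdV}, differentiability in quadratic mean gives, under $P$,
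\[
\E\big(\omega_{T,l}-\theta^\top\mathbf h_T(Z^{T,l})\big)^2=o(1/B),\qquad \E\omega_{T,l}=-\frac{a_T}{4B}+o(1/B),\qquad\max_l|\omega_{T,l}|=o_P(1).
\]
By Kolmogorov's maximal inequality and the law of large numbers, uniformly in $N\le B/c_T$,
\[
\sum_{l\le N}\omega_{T,l}=\sum_{l\le N}\theta^\top\mathbf h_T(Z^{T,l})-\frac{Na_T}{4B}+o_P(1),\qquad
\sum_{l\le N}\omega_{T,l}^2=\frac{Na_T}B+o_P(1).
\]
Expanding the logarithm gives
\begin{equation}\label{eq:lan}
\Lambda_B(\eta)=\Lambda(\eta;\mathbf s_B,w_B)\,e^{o_P(1)},\qquad \Lambda(\eta;\mathbf s,w):=\exp\big(\eta^\top\mathbf s-\tfrac12\eta^\top\mathbf I_w\eta\big),
\end{equation}
where $\mathbf s_B=B^{-1/2}\sum_T\sum_{l\le N_T}\mathbf h_T(Z^{T,l})$ and $w_B=(N_T/B)_T\in\overline\cW$.

Kolmogorov's inequality also shows that $\mathbf s_B$ is tight. Pass to a subsequence along which $(\mathbf s_B,w_B)$ converges in law under $P$ to a random pair $(\mathbf s_*,w_*)$. The laws of the complete lists under $P_\theta$ are contiguous to those under $P$, by \cite[Theorem 7.2 and Example 6.5]{vdV}. The same is then true of the records, which are functions of the lists and the seed. Le Cam's first lemma \cite[Lemma 6.4]{vdV} yields
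\begin{equation}\label{eq:one}
\E\Lambda(\eta;\mathbf s_*,w_*)=1\qquad\text{for every }\eta .
\end{equation}

\emph{Step 3: the Bayes risk.} Let $\nu=N(0,k\,\mathrm{Id})$ and $K>0$. For large $B$, all $P_{\eta/\sqrt B}$ with $|\eta|\le K$ lie in $\cM_\delta(P)$. So the scaled maximal risk is at least
\[
\int_\R\int_{|\eta|\le K}\E_P\Big[\big(\Lambda_B(\eta)\wedge K\big)\big(\sqrt B\,|\wh F(y)-F_{\eta/\sqrt B}(y)|\wedge K\big)\Big]\nu(d\eta)\,dy .
\]
By \eqref{eq:Fder}, \eqref{eq:lan} and bounded convergence, for each $y$ the inner integral is at least $\E\rho_K(\mathbf s_B,w_B;y)-o(1)$, where
\[
\rho_K(\mathbf s,w;y)=\min_{a\in[-\infty,\infty]}\int_{|\eta|\le K}\big(\Lambda(\eta;\mathbf s,w)\wedge K\big)\big(|a-\eta^\top g(y)|\wedge K\big)\,\nu(d\eta).
\]
This function is bounded and continuous in $(\mathbf s,w)$. Fatou's lemma gives $\Theta\ge\int\E\rho_K(\mathbf s_*,w_*;y)\,dy$.

We now use an elementary fact twice. If lower semicontinuous functions on a compact space increase to a limit, then their minima increase to the minimum of the limit.

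The measure $\Lambda(\eta;\mathbf s,w)\nu(d\eta)$ is a multiple of a Gaussian law with covariance $(\mathbf I_w+\mathrm{Id}/k)^{-1}$. Denote its mass by $\mathfrak m(\mathbf s,w)$. By the fact above, as $K\uparrow\infty$,
\[
\rho_K(\mathbf s,w;y)\uparrow\mathfrak m(\mathbf s,w)\sqrt{\tfrac2\pi\,\cE_k(y;w)},\qquad \cE_k(y;w):=g(y)^\top(\mathbf I_w+\mathrm{Id}/k)^{-1}g(y).
\]
By \eqref{eq:one}, $\E\,\mathfrak m(\mathbf s_*,w_*)=1$. Therefore
\[
\Theta\ge\sqrt{\frac2\pi}\;\E\Big[\mathfrak m(\mathbf s_*,w_*)\int\sqrt{\cE_k(y;w_*)}\,dy\Big]\ge\sqrt{\frac2\pi}\ \min_{w\in\overline\cW}\int\sqrt{\cE_k(y;w)}\,dy .
\]

\emph{Step 4: the limit $k\to\infty$.} We have
\[
\cE_k(y;w)=\sup_{\theta\in\R^k}\big\{2\E[\theta^\top\mathbf h\one_{Y\le y}]-I_w(\theta^\top\mathbf h)-|\theta|^2/k\big\}\uparrow\cE_\cG(y;w)\qquad(w\in\overline\cW).
\]
The integrals $\int\sqrt{\cE_k}$ are lower semicontinuous in $w$ by Fatou's lemma. So their minima increase to $\min_{\overline\cW}\int\sqrt{\cE_\cG}$. For any $w\in\overline\cW$ and $\epsilon\in(0,1)$, some $w'\in\cW$ satisfies $w'\ge(1-\epsilon)w$, and then $\cE_\cG(y;w')\le\cE_\cG(y;w)/(1-\epsilon)$. The last minimum thus equals the infimum over $\cW$. Hence $\Theta\ge\Gamma_\cG(P)$. \qed

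\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}

Write $Q=Q_B$, take all expectations under $Q$, and let $F$ be the CDF of $Y$ under $Q$. We use only that $Q\to P$ weakly with bounded $q$th moments, so we may assume $q\le4$. The first and second moments, the slopes $b_r(Q)$ and each fixed $M_j^Q$ converge to their values under $P$.

Write $a\lesssim b$ if $a\le\ell^Cb$ for all large $B$, where $C$ does not depend on $B$, on $y$ or on the sample. The number of test functions in use is $\lesssim1$, and so are their first two derivatives. Put
\[
\gamma=\frac{q-2}{2q}\in(0,\tfrac14],\qquad \eta=B^{-\gamma/2},\qquad \omega(y)=(1+|y|)^{-q/2},\qquad \omega_B(y)=\min\{\sqrt\eta,\omega(y)\}.
\]
Then $F(1-F)=O(\omega^2)$. Since $\omega^{1-\vartheta}$ is integrable for small $\vartheta>0$,
\begin{equation}\label{eq:small}
\ell^C\int\omega_B(y)\,dy\to0\qquad\text{for every }C.
\end{equation}
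Let $\cR_0$ be the set of relations in $\cR$ that hold under $P$. Let $d$ be the vector with blocks $d_r=\wh b_r-b_r(Q)$ for $r\in\cR_0$, and zero blocks otherwise.

\emph{Step 1: a good event.} Let $\Omega$ be the event that the exploration sample has the following properties.
\begin{enumerate}
\item[(a)] $\wh\E|Y|^q\le\ell^3$, and all empirical moments of $Z$ of order at most two have error at most $B^{-\gamma}$.
\item[(b)] $\sup_y|(\wh\E-\E)[\phi(Z)\one_{Y\le y}]|\le B^{-2/5}$ whenever $\phi$ is a product of at most two functions among $f(z_T)$, $g(z_v-b_r(Q)^\top x_S)$ and $\varphi^Q_{j,T}$. Also $|(\wh\E-\E)[Xf(X_A)]|\le B^{-2/5}$. Here all relations, all groups and all test functions of height at most $\ell$ are allowed.
\item[(c)] $|d|\le B^{-2/5}$.
\end{enumerate}
The first condition in (a) fails with probability $O(\ell^{-3})$. For independent centered variables and $1\le p\le2$, one has $\E|\sum\zeta_i|^p\le2\sum\E|\zeta_i|^p$ \cite{vBE}. With $p=q/2$, this shows that the moment errors have expectation $O(m^{-2\gamma})$.

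Each error in (b) has expectation $O(m^{-1/2})$. For the supremum, symmetrize, sort the samples by $Y$, and apply Doob's $L^2$ inequality.

For $r=(v,S,A)\in\cR_0$, the vector $d_r$ is the inverse empirical covariance of $X_S$ applied to the empirical covariance of $X_S$ with $\xi_r$. The matrix is bounded on (a). The vector has mean square $O(1/m)$, because $\xi_r$ is independent of $X_S$ under $Q$. Hence
\begin{equation}\label{eq:d}
\E\big[|d|^2\one_{\text{(a)}}\big]=O(\ell/B).
\end{equation}
Markov's inequality and a union bound give $\Prob(\Omega^c)=O(\ell^{-3})$. In Steps 2--5 we fix an exploration sample in $\Omega$, and all estimates are uniform over such samples.

\emph{Step 2: plug-in errors.} By (a), $|\wh b_r-b_r(Q)|=O(B^{-\gamma})$ for every relation. Together with (b), this gives
\begin{equation}\label{eq:plug}
|\wh\varphi_{j,T}(z)-\varphi^Q_{j,T}(z)|\lesssim B^{-\gamma}(1+|z|),\qquad |\wh M_j-M^Q_j|\lesssim B^{-\gamma}.
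\end{equation}
So each test statistic differs from $\Cov_Q(f(X_A),g(\xi_r))$ by $\lesssim B^{-\gamma}$. If $r\in\cR_0$, these covariances vanish. If $r\in\cR\setminus\cR_0$, one fixed pair $(f,g)$ has a covariance that converges to a nonzero limit. For large $B$, the accepted set is therefore exactly $\cR_0$.

Let $\cV'(y,\lambda;w)=\sum_T\Var_Q(\wh u_T)/w_T$, with the exploration sample held fixed. Each of $\wh\cV,\cV',\cV^Q$ is a quadratic form in $(1,\lambda)$. Its coefficients are sums of covariances of bounded functions, divided by the $w_T$. By (a), (b) and \eqref{eq:plug}, corresponding coefficients differ by $\lesssim B^{-\gamma}$ when $\min_Tw_T\ge1/\ell$. For such $w$ and large $B$,
\begin{equation}\label{eq:var}
|\wh\cV-\cV^Q|+|\wh\cV-\cV'|\le\eta(1+|\lambda|^2),\qquad|(\wh M-M^Q)\lambda|\le\eta|\lambda| .
\end{equation}
Taking $\lambda=0$ in \eqref{eq:crit} gives $\wh\cE(y;w)\le F_m(1-F_m)/w_\epr$. By (a), $F_m(1-F_m)\lesssim\omega^2$. The two penalties in \eqref{eq:crit} then yield
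\begin{equation}\label{eq:lam}
|\wh\lambda(y)|\lesssim\omega(y),\qquad|\wh M\wh\lambda(y)|\le\ell^{-1}\wh\cE(y;\wh w)^{1/2}.
\end{equation}

\emph{Step 3: the value of the criterion.} Let $\wh\Phi=\int\wh\cE(y;\wh w)^{1/2}dy$. We show that
\begin{equation}\label{eq:Phi}
\sqrt{2/\pi}\;\wh\Phi\le\Gamma_\cG(P)+o(1)\qquad\text{uniformly on }\Omega .
\end{equation}
It suffices to prove this along an arbitrary sequence of exploration samples in $\Omega$. Fix $w\in\cW$, which is feasible for large $B$. Fix also a continuity point $y$ of the CDF of $Y$ under $P$, and coefficients $\lambda$ as in Lemma \ref{lem:dual}.

For a relation $r=(v,S,A)$ of $\cG$, the vectors $M^P_{(r,f,g)}$ span $\R^S$. Indeed, no nonzero linear form in $X_S$ is uncorrelated with all test functions, and $\E_Pg'(\xi_r)\ne0$ for $g(x)=\sin(tx)$ with small rational $t>0$. So the support of $\lambda$ lies in a fixed finite set of admissible indices on which $M^P$ maps onto the blocks of $\cG$. Restricting to this set, put $\lambda_B=\lambda-(M^Q)^\dagger M^Q\lambda$. Then $M^Q\lambda_B=0$, and surjectivity gives $\lambda_B\to\lambda$. By \eqref{eq:var},
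\[
\wh\cE(y;w)\le\cV^Q(y,\lambda_B;w)+\eta+(\eta+\ell^{-1}+\ell^2\eta^2)|\lambda_B|^2\longrightarrow\cV^P(y,\lambda;w).
\]
Lemma \ref{lem:dual} now gives $\limsup\wh\cE(y;w)\le\cE_\cG(y;w)$ for almost every $y$.

By (b), $|F_m-F|\le\eta$. Hence
\[
\sqrt{w_\epr\,\wh\cE(y;w)}\le\sqrt{F_m(1-F_m)}\le O(\omega)+\ell^C\omega_B .
\]
By \eqref{eq:small} and the reverse Fatou lemma, $\limsup\wh\Phi\le\int\sqrt{\cE_\cG(y;w)}\,dy$. Taking the infimum over $w$ proves \eqref{eq:Phi}.

\emph{Step 4: the bias.} Let $\bar F(y)$ be the mean of $\wt F(y)$ given the exploration sample. Type I terms contribute nothing to it. For $j=(r,f,g)\in\cJ$, write $\wh\xi=\xi_r-d_r^\top X_S$ and $f=f(X_A)$. Then
\[
\E_Q\wh\varphi_{j,\epr}=\Cov_Q(f,g(\wh\xi))+(\E_Qf-\wh\E f)\big(\E_Qg(\wh\xi)-\wh\E g(\wh\xi)\big).
\]
Both factors in the last product are $\lesssim B^{-2/5}$ in absolute value, by (a)--(c). Since $\xi_r$ is independent of $X_A$, Taylor's formula shows that the covariance is $-d^\top M_j^Q+O(\ell^2|d|^2)$. Using \eqref{eq:var} and \eqref{eq:lam}, we get
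\[
|\bar F(y)-F(y)|\le|d|\Big(\ell^{-1}\wh\cE(y;\wh w)^{1/2}+\ell^C\eta\,\omega(y)\Big)+\ell^CB^{-4/5}\omega(y).
\]
By \eqref{eq:Phi}, $\sqrt B\,\|\bar F-F\|_{L^1}\le O(\sqrt B|d|/\ell)+o(1)$. By \eqref{eq:d}, the expectation of this quantity on $\Omega$ tends to zero.

\emph{Step 5: the fluctuations.} Given the exploration sample, $\wt F(y)-\bar F(y)$ is a sum of independent centered variables, each $\lesssim1/B$ in absolute value. Its variance $s(y)^2$ satisfies $Bs(y)^2\le(1+o(1))\cV'(y,\wh\lambda(y);\wh w)$. By (F2) and \eqref{eq:var}, its conditional absolute mean, multiplied by $\sqrt B$, is at most
\[
(1+o(1))\sqrt{2/\pi}\;\wh\cE(y;\wh w)^{1/2}+\ell^C\sqrt\eta .
\]
The same quantity is also at most $\sqrt B\,s(y)\lesssim\omega(y)$, by \eqref{eq:lam}. So $\sqrt\eta$ can be replaced by $\omega_B(y)$ in the display. Integrate in $y$, and use \eqref{eq:small}, \eqref{eq:Phi} and Step 4. With $e=\|\wt F-F\|_{L^1}$, this gives
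\begin{equation}\label{eq:good}
\sqrt B\,\E[e\one_\Omega]\le\Gamma_\cG(P)+o(1).
\end{equation}

\emph{Step 6: the final output.} Put $e_m=\|F_m-F\|_{L^1}$ and $\tau=\ell^2/\sqrt B$. By (F3), $\E e_m^2=O(\ell/B)$. The output always has error at most $e_m+\tau$. If $F_m$ is returned and $e_m\le\tau/2$, then $e>\tau/2\ge e_m$. So the error is also at most $e+e_m\one_{e_m>\tau/2}$. Using the second bound on $\Omega$ and the first on $\Omega^c$,
\[
R_B(\wh\cA_\cR,Q)\le\E[e\one_\Omega]+\frac{2\E e_m^2}\tau+\tau\,\Prob(\Omega^c)+\sqrt{\E e_m^2\;\Prob(\Omega^c)}=\E[e\one_\Omega]+O\Big(\frac1{\ell\sqrt B}\Big).
\]
Together with \eqref{eq:good}, this proves the lemma. \qed

\end{document}
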